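\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bi}{\mathbf i}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bI}{\mathbf I}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}

\title[A short proof of log-det identifiability]{A short proof of species tree
identifiability from the log-det distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Long, and Rhodes showed that log-det distances determine the rooted
topology of an ultrametric species tree when sites evolve under the multispecies
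coalescent and a mixture of time-reversible substitution processes. We give a
short, elementary proof. For an alphabet of $k$ bases, the determinant of a
pairwise pattern frequency matrix is, up to a constant, the expected product of
the signs of the words that the two taxa show at $k$ independent sites. By
Jensen's inequality, delaying coalescence can only lower this expectation. The
proof uses no eigenvalues, matrix inequalities, or coalescent densities, and it
does not need time-reversibility.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a short proof of the main theorem of Allman, Long, and Rhodes
\cite[Theorem 8]{ALR}: under a mixture of coalescent mixtures, expected log-det
distances identify the rooted topology of an ultrametric species tree. As in
their theorem, population sizes may vary with the edge and with time, and each
class of sites has its own rate matrix, base distribution, and time-dependent
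rate. Their assumption that the rate matrices are time-reversible turns out to
be unnecessary.

The obstacle is that mixing averages the pattern frequency matrices, while the
determinant is not linear. We avoid it by examining $k$ sites at once, where $k$
is the number of bases. At these sites each taxon shows a word of length $k$.
Give the word its sign as a permutation, or $0$ if a base is repeated. The
determinant for two taxa is then proportional to the expected product of their
signs. Being an expectation, it can be computed by conditioning on the classes
and coalescence times of the sites. What remains is a mean square, which can
only decrease as the coalescence times grow.

\smallskip

The log-det distance is due to Steel \cite{Steel}, Lockhart et al.\ \cite{LSHP},
and Lake \cite{Lake}, who used it for sequences evolving on one tree. Under the
multispecies coalescent \cite{RY}, sites have different gene trees, and
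concatenated sequences follow a coalescent mixture \cite{CK}. For Jukes--Cantor
substitutions, Liu and Edwards \cite{LE} and Dasarathy, Nowak, and Roch
\cite{DNR} showed that distances between such sequences recover the species
tree. The theorem of \cite{ALR} allows many rate matrices at once, and Allman,
Ba\~nos, and Rhodes \cite{ABR} built on it to treat level-1 networks. Symmetry
arguments identify the tree under still broader models \cite{ALR2}, but from the
full pattern distribution and for generic parameters.

The proof in \cite{ALR} rests on seven lemmas. It diagonalizes each rate matrix
and integrates the eigenvalues of the resulting Markov matrices against the
density of coalescence times. These integrals are compared by integrating by
parts and letting an auxiliary population size tend to infinity. This gives an
inequality between positive definite quadratic forms, which Hadamard's
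inequality and its equality case convert into one between determinants. None of
these steps is needed below.

Our tools are classical. The sign formula is a finite case of Andr\'eief's
identity \cite{Andreief,Forrester}. The sign of a word is the Levi-Civita
symbol, which Sumner and Jarvis \cite{SJ} used to write analogues of the
determinant for three taxa. The inequality we apply is the usual one saying that
a Markov operator does not increase mean squares. Conditioning on whether two
lineages have merged below a given node is routine in coalescent theory, and
appears for instance in \cite{ABR}. What we believe to be new is the use of the
sign formula to reduce the mixture theorem to that inequality.

\medskip

Section \ref{sec:defs} recalls the model and couples two coalescence times.
Section \ref{sec:alg} proves the sign formula, Section \ref{sec:signs} proves
the monotonicity, and Section \ref{sec:main} completes the proof. Section
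\ref{sec:sym}, which the main theorem does not depend on, recovers the extension
in \cite{ALR} to symmetric rate variation. We close with brief comments in
Section \ref{sec:disc}.

\section{Definitions and a basic lemma}\label{sec:defs}

\subsection{Coalescent process}

The species tree is rooted and ultrametric, with positive edge lengths in
generations. It need not be binary. Time runs backward from $0$ at the leaves.
Each edge $e$, including an infinite edge above the root, is a population whose
size is a bounded positive function $N_e$ of time, with $1/N_e$ integrable on
bounded intervals. One lineage is sampled from each taxon. Any two lineages in
the same population $e$ merge at rate $1/N_e$, whatever the other lineages do.

For distinct taxa $a,b$, let $\MRCA(a,b)$ be their most recent common ancestor
in the species tree, and let $T_{ab}$ be the time at which their lineages merge.
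This time is almost surely finite, and its distribution depends only on the node
$\MRCA(a,b)$.

\begin{lemma}\label{lem:couple}
Suppose $\MRCA(a,b)$ lies strictly below $\MRCA(a,c)$, and let $r$ be the age of
the latter. There are random variables $T\le U$, distributed as $T_{ab}$ and
$T_{ac}$ respectively, with $U\ge r$ and $\PP(T<r)>0$.
\end{lemma}

\begin{proof}
Clearly $T_{ac}\ge r$. The lineages of $a$ and $b$ share a population for a
positive time before $r$, so $\PP(T_{ab}<r)>0$. If they have not merged by time
$r$, they continue through the same populations as the lineages of $a$ and $c$.
Thus $T_{ab}$, conditioned on $T_{ab}\ge r$, is distributed as $T_{ac}$. Take
independent copies $T'$ of $T_{ab}$ and $U$ of $T_{ac}$, and put $T=T'$ if
$T'<r$ and $T=U$ otherwise.
\end{proof}

\subsection{Substitution model and mixtures}\label{subsec:model}

The bases are $1,\dots,k$. Each class $i=1,\dots,m$ has a weight $w_i\ge0$, with
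$\sum_i w_i=1$, and the following parameters:
\begin{itemize}
\item a rate matrix $Q_i$, with non-negative off-diagonal entries and zero row
sums;
\item a base distribution $\pi_i$ with positive entries and $\pi_iQ_i=0$;
\item a rate function $\mu_i(t)>0$, integrable on bounded intervals.
\end{itemize}
Along a lineage, a base in class $i$ evolves from time $u$ down to time
$t\le u$ by the Markov matrix
$$M_i(u,t)=\exp\Big(Q_i\int_t^u\mu_i(s)\,ds\Big),$$
which preserves $\pi_i$. We assume that some class of positive weight has
$Q_i\ne0$, since otherwise no substitutions occur, and we call it class 1.

In the \emph{mixture of coalescent mixtures} $\mathcal M$, sites are
independent. A site draws a class $i$ with probability $w_i$ and, independently,
a gene tree from the coalescent. A base drawn from $\pi_i$ at the root of the
gene tree then evolves down its branches. So, given the class $i$ and
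$T_{ab}=t$, the bases at $a$ and $b$ arise by drawing an ancestral base from
$\pi_i$ and evolving two copies of it independently by $M_i(t,0)$. The model of
\cite{ALR} is the case in which every class is \emph{time-reversible}, meaning
that $\diag(\pi_i)Q_i$ is symmetric.

\subsection{Log-det distance}

Let $F_{ab}$ be the $k\times k$ matrix giving the joint distribution of the
bases at $a$ and $b$, and let $g_a$ be the product of the $k$ base probabilities
at $a$. The \emph{expected log-det distance} is
$$d_{LD}(a,b)=-\frac1k\Big(\ln|\det F_{ab}|-\frac12\ln(g_ag_b)\Big).$$
Every taxon has base distribution $\sum_iw_i\pi_i$. Hence $d_{LD}(a,b)$ is a
strictly decreasing function of $|\det F_{ab}|$, the same function for all
pairs.

For a site of class 1 with a fixed coalescence time $t$, the joint distribution
is $M_1(t,0)^\top\diag(\pi_1)M_1(t,0)$. Since $\det e^X=e^{\tr X}$, its
determinant is the familiar
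\begin{equation}\label{eq:D}
D(t)=\exp\Big(2\tr(Q_1)\int_0^t\mu_1(s)\,ds\Big)\prod_{x=1}^k\pi_1(x).
\end{equation}
As $\tr Q_1<0$, the function $D$ is positive and strictly decreasing.

\section{An algebraic lemma}\label{sec:alg}

A \emph{word} is a sequence $x=(x_1,\dots,x_k)$ of $k$ bases. Let $\sgn(x)$ be
the sign of the permutation $j\mapsto x_j$ if the letters of $x$ are distinct,
and $0$ otherwise.

\begin{lemma}\label{lem:sign}
Let $A,B$ be random words such that the $k$ pairs $(A_j,B_j)$ are independent,
each with joint distribution $F$. Then
$$\E[\sgn(A)\sgn(B)]=k!\,\det F.$$
\end{lemma}

\begin{proof}
The expectation is
$$\sum_{x\in S_k}\sgn(x)\sum_{z\in S_k}\sgn(z)\prod_{j=1}^kF_{x_jz_j}.$$
The inner sum is the determinant of $F$ with its rows permuted by $x$, which is
$\sgn(x)\det F$.
\end{proof}

\section{Expected sign products for fixed classes and times}\label{sec:signs}

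Let $A,B$ be the words shown by two taxa at $k$ independent sites. For
$\bi=(i_1,\dots,i_k)$ and $\bt=(t_1,\dots,t_k)$, let $h(\bi,\bt)$ be the
expected value of $\sgn(A)\sgn(B)$ when site $j$ has class $i_j$ and coalescence
time $t_j$. The description in Section \ref{subsec:model} defines this for all
$t_j\ge0$, without reference to the taxa or the species tree. Write
$\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:mono}
If $t_j\le u_j$ for all $j$, then
\begin{equation}\label{eq:mono}
h(\bi,\bt)\ge h(\bi,\bu)\ge0.
\end{equation}
Moreover, for every $\bt$,
\begin{equation}\label{eq:bounds}
k!\,D(\max_jt_j)\le h(\mathbf 1,\bt)\le k!\,D(\min_jt_j).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bi$ and follow one lineage at each site. Let the \emph{word at $\bt$} have
as its $j$th letter the base at site $j$ at time $t_j$. For every $\bt$, this
word has distribution $p(x)=\prod_j\pi_{i_j}(x_j)$. Let $y_{\bt}(x)$ be the
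expected sign of the present-day word, given that the word at $\bt$ is $x$.
Since $A$ and $B$ descend independently from a common word at $\bt$,
$$h(\bi,\bt)=\sum_xp(x)\,y_{\bt}(x)^2\ge0.$$

The word at $\bu$ evolves into the word at $\bt$ by the Markov matrix
$P(x,z)=\prod_jM_{i_j}(u_j,t_j)_{x_jz_j}$. Thus $pP=p$, and
$y_{\bu}=Py_{\bt}$ by the Markov property. The square of an average is at most
the average of the squares, so
$$h(\bi,\bu)=\sum_xp(x)\Big(\sum_zP(x,z)\,y_{\bt}(z)\Big)^2
\le\sum_{x,z}p(x)P(x,z)\,y_{\bt}(z)^2=h(\bi,\bt).$$
This is \eqref{eq:mono}. It implies \eqref{eq:bounds}, because
$h(\mathbf 1,(t,\dots,t))=k!\,D(t)$ by Lemma \ref{lem:sign}.
\end{proof}

\section{Main result for ultrametric species trees}\label{sec:main}

\begin{thm}\label{thm:main}
Under the model $\mathcal M$ on an ultrametric species tree, with or without
time-reversibility, $\det F_{ab}$ is positive, depends only on $\MRCA(a,b)$, and
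strictly decreases as that node moves toward the root. Consequently
$$d_{LD}(a,b)<d_{LD}(a,c)=d_{LD}(b,c)$$
whenever the tree displays $((a,b),c)$, and the expected log-det distances
identify the rooted species tree topology.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:sign} to $k$ independent sites, and condition on their
classes and coalescence times. This gives
\begin{equation}\label{eq:key}
k!\,\det F_{ab}=\E\,h(\bI,\bT),
\end{equation}
where the $I_j$ have distribution $w$, the $T_j$ are distributed as $T_{ab}$,
and all are independent. The right side depends only on $\MRCA(a,b)$, and it is
positive by Lemma \ref{lem:mono}, since $w_1>0$.

Suppose $\MRCA(a,b)$ lies strictly below $\MRCA(a,c)$, which has age $r$. Take
$k$ independent copies $(T_j,U_j)$ of the pair in Lemma \ref{lem:couple},
independent of $\bI$. By \eqref{eq:mono}, $h(\bI,\bT)\ge h(\bI,\bU)$ always.
With positive probability $I_j=1$ and $T_j<r$ for every $j$, and then
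\eqref{eq:bounds} and $U_j\ge r$ give
$$h(\bI,\bT)>k!\,D(r)\ge h(\bI,\bU).$$
Taking expectations and using \eqref{eq:key} for both pairs, we obtain
$\det F_{ab}>\det F_{ac}$.

Thus $d_{LD}(a,b)$ depends only on $\MRCA(a,b)$ and strictly increases toward
the root. The taxa below $\MRCA(a,b)$ are therefore $a$ and those $c\ne a$ with
$d_{LD}(a,c)\le d_{LD}(a,b)$. So the distances determine every clade, and hence
the rooted topology.
\end{proof}

\begin{remark}
The proof adapts to a continuum of classes, provided $Q_I\ne0$ with positive
probability. Only the strict inequalities need attention. The random point
$\Theta=(\pi_I,M_I(T,0),M_I(U,0))$ satisfies
$\det M_I(T,0)>\det M_I(U,0)>0$ with positive probability. Choose such a value
$\theta$ in the support of its distribution. The difference
$h(\bI,\bT)-h(\bI,\bU)$ is a polynomial in the $k$ independent copies of
$\Theta$, and Lemma \ref{lem:sign} shows it is positive at
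$(\theta,\dots,\theta)$. It is then positive on a neighborhood of that point,
and so with positive probability. The same reasoning applied to $h(\bI,\bT)$
gives $\det F_{ab}>0$.
\end{remark}

\section{Symmetric rate variation}\label{sec:sym}

The method also gives \cite[Theorem 10]{ALR}, where rates may differ between
contemporary populations. The ages of the nodes divide time into \emph{epochs}.
In the model $\mathcal M^{sym}$, every class is time-reversible and has a
separate rate function for each population in each epoch. Permuting the rate
functions among the populations of an epoch must leave the weighted collection
of classes unchanged.

\begin{thm}
The conclusions of Theorem \ref{thm:main} hold under $\mathcal M^{sym}$.
\end{thm}

\begin{proof}
Suppose the rates at a site integrate to $\ell$ and $\ell'$ along the two
branches from the point of coalescence to a pair of taxa. By reversibility,
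their joint base distribution is
$$e^{\ell Q^\top}\diag(\pi)\,e^{\ell'Q}=\diag(\pi)\,e^{(\ell+\ell')Q}.$$
So only $Q$, $\pi$, and the \emph{depth} $(\ell+\ell')/2$ matter. Let $H(\bt)$
be the expected sign product for $k$ sites of depths $\bt$, with their
parameters $Q,\pi$ suppressed from the notation. This is the function $h$ with
all rate functions equal to $1$. As in \eqref{eq:key}, $k!\,\det F_{ab}$ is the
mean of $H$ over the parameters and depths, and is positive. Realizing the
depths $(\bt+\bu)/2$ by branches of lengths $\bt$ and $\bu$ shows that
\begin{equation}\label{eq:convex}
H\Big(\frac{\bt+\bu}2\Big)=\sum_xp(x)\,y_{\bt}(x)\,y_{\bu}(x)
\le\frac{H(\bt)+H(\bu)}2.
\end{equation}

In each epoch below $\MRCA(a,b)$, the ancestors of $a$ and $b$ occupy two
distinct populations, and by symmetry it does not matter which two. Hence
$F_{ab}$ depends only on $\MRCA(a,b)$.

Now let $\MRCA(a,b)$ and $\MRCA(a,c)$ have ages $q<r$. Give each class a single
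rate function, the average of its rates along the ancestry of $a$ and along that
of $b$. This defines an instance of $\mathcal M$, whose matrices $F'$ satisfy
$\det F_{ab}=\det F'_{ab}>\det F'_{ac}$ by Theorem \ref{thm:main}. It remains to
show that $\det F'_{ac}\ge\det F_{ac}$.

At a random site, let $\alpha$ and $\gamma$ be the integrals over $[q,r]$ of the
rates along the ancestries of $a$ and $c$. Let $\kappa$ be the integral of the
averaged rate over $[0,q]\cup[r,T_{ac}]$. The depth for $a,c$ in the new model
is $\kappa+\alpha$. Exchanging the rate functions of the ancestors of $a$ and
$c$ during $[q,r]$ turns it into $\kappa+\gamma$. Exchanging those of the
ancestors of $b$ and $c$ during $[0,q]$ turns the depth for $a,c$ in the
original model into $\kappa+(\alpha+\gamma)/2$. Both exchanges preserve the
joint distribution of $Q$, $\pi$, $T_{ac}$, and the rate functions. With bold
letters denoting the values at $k$ independent sites, \eqref{eq:convex} gives
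$$k!\,\det F_{ac}
=\E\,H\Big(\boldsymbol\kappa+\frac{\boldsymbol\alpha+\boldsymbol\gamma}2\Big)
\le\frac{\E\,H(\boldsymbol\kappa+\boldsymbol\alpha)
+\E\,H(\boldsymbol\kappa+\boldsymbol\gamma)}2
=k!\,\det F'_{ac}.$$
The claims about distances and topology follow as before.
\end{proof}

\section{Discussion}\label{sec:disc}

Equation \eqref{eq:key} explains why the log-det distance tolerates mixtures on
an ultrametric tree. The determinant is not linear in the distribution of one
site, but it is linear in the distribution of $k$ sites. Terms in which the
sites belong to different classes cause no difficulty, since a word evolves by a
stationary Markov process whether or not its letters share a rate matrix.

Ultrametricity enters in one place: both taxa descend from the ancestral word by
the same Markov matrix, which makes $h$ a mean square. No symmetry of the rate
matrices is involved. Robustness to non-reversible substitution, which was left
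unexamined in \cite{ALR}, therefore holds for $\mathcal M$. Since empirical
pattern frequencies converge to the nonsingular matrices $F_{ab}$, methods such
as UPGMA applied to log-det distances remain statistically consistent for binary
species trees. Reversibility is still used in Section \ref{sec:sym}, where the
two branches can differ. We have not considered the separate result of
\cite{ALR} for a single class on a non-ultrametric tree.

\end{document}
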